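# On the Price of Not Knowing the Bias in Affinity Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A hiring committee may fail to recognize talent in a group until that group holds enough seats. Affinity bandits, introduced by Faw, Caramanis and Hoffmann, capture such effects: the mean feedback of an arm is its real value times a non-decreasing function $f$ of its share of past pulls. For polynomially growing $f$, those authors showed that ignorance of $f$ is almost free. We determine its price for general $f$. Write the minimax regret with known $f$ as $\Gamma_f\sqrt{Kn}$, for $K$ arms and horizon $n$. For large $K$, we prove that every policy that does not know $f$ suffers regret $\Gamma_f^{\,2/\log 2-\varepsilon}\sqrt{Kn}$ under some 1-Lipschitz bias, however long the horizon. We also give one policy with regret $O(\Gamma_f^{\,2/\log 2+\varepsilon}\sqrt{Kn\log n})$ under every non-decreasing bias. In the worst case, ignorance therefore raises the cost of bias to the power $2/\log 2\approx 2.885$.

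## 1 Introduction

People who are hired go on to assess later candidates. If assessors undervalue groups that are rare among them, each hire changes what the committee can learn next. Faw, Caramanis and Hoffmann [FCH25] model this loop as a bandit problem. The learner wants arms with high real value $\mu_i$, but observes only noisy values of $\mu_i f(x_i)$, where $x_i$ is the share of the committee held by group $i$.

A central finding of [FCH25] is that the learner barely needs to know $f$. Their elimination algorithm never uses $f$, and their instance-dependent lower bound allows policies to know it. The two bounds agree up to powers of $\log K$ under the growth condition

$$f(ax)\le a^{L}f(x)\qquad\text{for }1\le a\le 1/x. \tag{1}$$

They also prove a worst-case regret bound of order $f(1/(15K))^{-1}\sqrt{Kn\log n}$.

Condition (1) excludes *critical mass* effects, in which a group is overlooked until its share passes a threshold (cf. the study of token representation in [Kan77]). Suppose the threshold is well above $1/K$. Equal representation then reveals almost nothing, so the groups must take turns being over-represented. The learner must choose how far to raise each group, possibly before it has seen any signal. We ask how much it loses by not knowing $f$.

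### 1.1 Main contributions

Logarithms are natural unless a base is shown, and $\kappa:=2/\log 2$. Let $\Gamma_f$ be the factor by which a known bias $f$ inflates the usual minimax regret $\sqrt{Kn}$.

**A polynomial price for ignorance.** Every policy that does not know $f$ has regret at least $\max\{K,\Gamma_f\}^{\kappa-\varepsilon}\sqrt{Kn}$ on some instance (Theorem 5.1). The bias in this instance is 1-Lipschitz and has a threshold of order $\log(K)/K$. The bound covers randomized policies and all sufficiently long horizons.

**An algorithm with the same exponent.** One policy has regret $O(\Gamma_f^{\kappa+\varepsilon}\sqrt{Kn\log n})$ for all non-decreasing $f$ simultaneously (Theorem 4.1). Thus $\kappa$ is the exact exponent, and no bias function has a worse one than a threshold does. The policy needs no continuity assumption. Under (1), its exponent improves to $1+\varepsilon$.

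### 1.2 Related works

We build on [FCH25]. Our Lemma 3.1 is a compact form of their observation that raising many arms in succession takes exponentially many pulls. The information measure in Lemma 5.3 is their "biased proxy". To our knowledge, the worst-case price of an unknown bias function in their model has not been determined before.

Geometric schedules for an unknown required effort are classical in ray search and contract scheduling [BFZ03, LAH14, Ang15]. For $K$ problems on one processor, the optimal deterministic acceleration ratio is asymptotic to $eK$, and randomization improves it [Ang15]. Separately, time grids on which $\log(n/t)$ halves at each step are standard in bandits with few switches or batches [CDS13, PRCS16, GHRZ19]. Our algorithm borrows both ideas, together with phased elimination [AO10]. The constant $\kappa>e$ comes from a conflict between the two schedules.

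Polynomial costs of adaptation are known for continuum-armed bandits with unknown smoothness [LC18, Had19]. There, exploring enough for a hard class causes excess regret on an easy class. Our lower bound instead uses a reference instance in which exploration causes no regret at all, and the scarce resource is committee share. Unknown feedback thresholds also appear in [LR26], where they concern the size of a coalition of agents.

## 2 Problem Setting

There are $K\ge2$ arms with means $\mu\in[0,1]^K$ and a known horizon $n\ge K$. The committee starts with one member per arm. We index time by its size $s$, which runs from $K$ to $N:=n+K\le 2n$. Let $T_i(s)$ be the number of members from arm $i$, so $T_i(K)=1$, and let $x_i(s)=T_i(s)/s$.

**Assumption 2.1 (Feedback model).** At step $s\in\{K,\dots,N-1\}$, the policy selects $A_s$ and observes

$$Y_s=\mu_{A_s}f(x_{A_s}(s))+\xi_s .$$

The count $T_{A_s}$ then increases by one. The function $f:(0,1]\to[0,1]$ is non-decreasing, and the $\xi_s$ are independent standard Gaussians.

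This is the model of [FCH25] with unit initial counts and Gaussian noise, and without the Lipschitz requirement. With $\Delta_i=\max_j\mu_j-\mu_i$, the regret of a possibly randomized policy $\pi$ is $R(\pi;\mu,f)=\mathbb E\sum_s\Delta_{A_s}$.

**Definition 2.2 (Cost of a known bias).**

$$\Gamma_f=\max\Big\{1,\ \frac{\inf_\pi\sup_{\mu}R(\pi;\mu,f)}{\sqrt{Kn}}\Big\}.$$

The infimum is taken with $f$ fixed, so the policy may depend on $f$. We suppress the dependence of $\Gamma_f$ on $K$ and $n$.

**Levels.** We measure shares by the *level* $z_i(s)=-K\log(1-x_i(s))$, and write

$$F(\beta)=f(1-e^{-\beta/K}),\qquad h(\beta)=-2\log F(\beta)\in[0,\infty].$$

An arm at level $\beta$ has mean feedback $\mu_iF(\beta)$, and $h$ is non-increasing. We use two facts throughout.

**(i) Pulls raise levels at a common rate.** Since $z_i=K\log\frac{s}{s-T_i}$, pulling arm $i$ at step $s$ raises $z_i$ by exactly $K\log(1+1/s)\le K/s\le1$. Every other level falls.

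**(ii) Small levels are rescaled shares.** We always have $Kx_i\le z_i$. If $x_i\le2/3$, then also $z_i\le2Kx_i$.

## 3 Why is adapting to the bias difficult?

**Levels draw on a shared budget.**

**Lemma 3.1.** *Let $K\le s\le s'\le N$. For any sequence of pulls, after omitting at most one arm from the sum,*

$$\sum_i\ \max_{s\le t\le s'}z_i(t)\le K\big(2+\log(s'/s)\big).$$

*Proof.* Omit the arm with $x_i(s)>2/3$, if there is one. The other levels sum to at most $2K$ at time $s$. All subsequent increases total $K\log(s'/s)$. ∎

The rest of this section is intuition and is not used in the proofs. Suppose $F$ jumps from $0$ to $1$ at level $\beta$, and use the countdown clock $u=\log(N/s)$. Raising all arms to level $\beta$ takes about $\beta$ units of this clock. Some arm is therefore last observed at $u\approx\beta$, with about $Ne^{-\beta}/K$ samples. This suggests $\Gamma_f\approx e^{\beta/2}$.

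**An unknown threshold forces a search.** Suppose each arm is raised once whenever $u$ shrinks by a factor $\rho$. The budget then permits level about $u\log\rho$. For an unlucky arm, the last visit above $\beta$ happens at $u\approx\beta\rho/\log\rho$. The cost $\Gamma_f$ is raised to the power $\rho/\log\rho$, which is smallest at $\rho=e$.

**The best search is too slow for larger gaps.** A gap that is just invisible at the visit at $\rho u$ goes unnoticed until $u$. This costs about $e^{(\rho/2-1)u}\sqrt{Kn}$, which forces $\rho\le2$ and gives the exponent $2/\log2$. One could try to keep $\rho>2$ and insert cheap visits to low levels in between. The main step of our lower bound shows that these visits cost more than they save.

## 4 Regret upper bounds for every bias function

A *sweep* of arm $i$ to level $\lambda$ pulls $i$ repeatedly until $z_i\ge\lambda$. Suppose a sweep in round $j$ crosses the window $[a,a+1]$. Its estimate on that window is

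$$\widehat m_{i,j}(a)=\sum_{s\text{ in the sweep}}w_sY_s,\qquad w_s=\text{length of }[z_i(s),z_i(s+1)]\cap[a,a+1].$$

This estimates $\mu_i\bar F(a)$, where $\bar F(a)=\int_a^{a+1}F\ge F(a)$. The factor $\bar F(a)$ depends on neither the arm nor the time. Two sweeps through the same window can thus be compared without knowing $f$.

Arms visited in different rounds reach different levels. To compare them, we keep a *leader* and sweep it in every round through all recently used windows.

Fix an integer $M\ge2$ and assume $K\ge9M^2$. Put $q=2^{1/(M+3)}$, $\delta=q-1$ and $\gamma=(M-1)\delta$, so that $\gamma\to\log2$ as $M\to\infty$. Choose $u_0=u_0(M)$ such that

$$\gamma u_0\ge8M\quad\text{and}\quad \delta u/M^2\ge5+\log(18\gamma u)\ \text{ for all }u\ge u_0. \tag{2}$$

For $j\ge0$, define

$$u_j=u_0q^j,\quad \beta_j=\gamma u_j,\quad s_j=\lceil Ne^{-u_j}\rceil,\quad \omega_j=\frac{Ke^{u_{j+1}}}{N},\quad r_j=4\sqrt{\omega_j\log N}.$$

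Let $J$ be the least $j\ge0$ with $\omega_j>1$. Rounds are numbered downwards, and round $j$ occupies the steps in $[s_{j+1},s_j)$.

**Algorithm 1 (Elimination with descending sweeps).**

Initially all arms are active and the leader is $\ell=1$. Play round-robin before step $s_J$. Then, for $j=J-1,\dots,0$, let $k$ be the number of active arms at the start of the round and do the following.

1. **Dense round**, if $k>K/(2M)$.
   - Sweep each active $i\ne\ell$ with $i\equiv j\pmod M$ to level $\beta_j+1$. Sweep $\ell$ to level $8\beta_j$.
   - Eliminate each $i\ne\ell$ that was swept in some round $j'\in[j,j+2M]$ with $\widehat m_{\ell,j}(\beta_{j'})-\widehat m_{i,j'}(\beta_{j'})>2r_{j'}$.
   - Among the surviving arms swept in this round, take one that maximizes $\widehat m_{i,j}(\beta_j)$. Make it the leader if its estimate exceeds $\widehat m_{\ell,j}(\beta_j)+2r_j$.
2. **Sparse round**, if $2\le k\le K/(2M)$. Put $a=\max\{4K/k,\beta_{j+1}\}$ and sweep every active arm to level $a+1$. Eliminate each arm whose estimate $\widehat m_{i,j}(a)$ is more than $2r_j$ below the largest.
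3. **Rebalancing**, in every round. Until the round ends, pull an active arm with the smallest count.

From step $s_0$ on, pull any active arm.

Lemma A.1 shows that the sweeps fit in their rounds and cross the windows on which they are evaluated.

**Theorem 4.1 (Regret of Algorithm 1).** *For every $\varepsilon>0$ there are $M$ and $C$ such that the following holds. For all $n\ge K\ge C$, all $\mu$ and all $f$ satisfying Assumption 2.1, the regret of Algorithm 1 satisfies*

$$R\le C\,\Gamma_f^{\,\kappa+\varepsilon}\sqrt{Kn\log n} \tag{3}$$

*and, for every $\beta>0$,*

$$R\le C\,\frac{e^{(\kappa+\varepsilon)\beta/2}}{F(\beta)}\sqrt{Kn\log n}. \tag{4}$$

Since $F(1)\ge f(1/(2K))$, taking $\beta=1$ recovers the worst-case bound of [FCH25] in our setting. Larger values of $\beta$ give guarantees even when $f(1/K)=0$.

**Corollary 4.2 (Polynomially growing biases).** *If $f$ also satisfies (1), the same algorithm has regret at most $C_{\varepsilon,L}\,\Gamma_f^{1+\varepsilon}\sqrt{Kn\log n}$.*

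Both results are proved in Appendix A.

## 5 Lower bound for unknown bias

**Theorem 5.1 (Price of not knowing the bias).** *For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds for $K\ge C$ and $n\ge K^C$. For every policy $\pi$, there are a bias function*

$$f(x)=\max\{\phi,\ x-\theta\},\qquad K^{-C}\le\phi\le1,\quad 0<\theta\le C\log(K)/K,$$

*and a mean vector $\mu$ with one nonzero coordinate, such that*

$$R(\pi;\mu,f)\ge\max\{K,\Gamma_f\}^{\kappa-\varepsilon}\sqrt{Kn}.$$

**Remark 5.2 (Comparison with the upper bounds).** For $n=\lceil K^C\rceil$, any power of $\log n$ is $K^{o(1)}$. Hence no policy satisfies (3) with an exponent below $\kappa$, even with additional logarithmic factors. The functions in Theorem 5.1 are positive, non-decreasing and 1-Lipschitz. They also meet the condition $-\log f(4/K)=O(\log K)$ from the lower bound of [FCH25]. The only hypothesis on $f$ from that paper that they violate is (1) with $L$ independent of $K$.

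### 5.1 Proof of Theorem 5.1

Lemmas 5.3, 5.4 and 5.6 are proved in Appendix B.

**Step 1: From a poorly observed arm to regret.**

Let $\mathbb P_0$ be the law of the interaction when $\mu=0$. The feedback is then pure noise, so for a fixed policy $\mathbb P_0$ does not depend on $f$. Define

$$I_i(s)=\sum_{t<s}F(z_i(t))^2\,\mathbf 1\{A_t=i\}.$$

**Lemma 5.3.** *Fix $\pi$, $f$, an arm $i$, a step $2K\le s\le N$ and $V\ge1$. Let $p=\mathbb P_0\big(I_i(s)\le V,\ x_i(s)\le1/4\big)$. If $\mu_i=V^{-1/2}$ and all other means are zero, then*

$$R(\pi;\mu,f)\ge\frac{p^2s}{4e\sqrt V}.$$

**Step 2: The budget needed to protect one arm against all thresholds.**

In this section the grid is

$$q=2^{1/M},\qquad\delta=q-1,\qquad u_{-1}=0,\qquad u_j=u_0q^j\ \ (j\ge0),$$

for an integer $M\ge1$ and some $u_0>0$. The next lemma is deterministic. In its application, $y_m$ is a multiple of the highest level that an arm reaches in the $m$th cell of the grid.

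**Lemma 5.4 (Covering bound).** *Let $0\le H_0<H$ be integers. Suppose that $y_{-1},\dots,y_{H-1}\ge0$, that $y_{-1}\le u_{H_0}$, and that*

$$\max_{j\le m<k}y_m\ge u_k-2u_j\qquad\text{for all }-1\le j<k\le H. \tag{5}$$

*Then $\sum_{m=0}^{H-1}y_m/u_m\ge(2-\delta)(H-H_0)/M$.*

**Step 3: No policy can protect all arms.**

**Proposition 5.5.** *For each $c\in(1,\kappa)$ there is $D$ with the following property. Let $b\ge D$, $K\ge Db$ and $n\ge Ke^{Db}$. For every policy $\pi$, there are $\beta\in[b,Db]$ and $\mu$ with one nonzero coordinate such that, for every $f$ with $F(\beta)\le e^{-Db}$,*

$$R(\pi;\mu,f)\ge\frac{e^{c\beta/2}}{D\sqrt b}\sqrt{Kn}.$$

*Proof.* Since $M\delta\to\log2$, we can fix $M$ and $\eta\in(0,1)$ with $c(1+\eta)^2M\delta<2-\delta$. Next fix $H_0$ with $2cq^{-H_0}\le\eta/8$. Then fix $H>H_0$ with

$$c(1+\eta)^2\delta H<(2-\delta)(H-H_0)/M. \tag{6}$$

These constants depend only on $c$, and we take $D$ large in terms of them. Set

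$$u_0=\frac{cb}{1-1/q},\qquad s_j=\lceil Ne^{-u_j}\rceil,\qquad y_{i,m}=c\max_{s_{m+1}\le s\le s_m}z_i(s)\quad(-1\le m<H).$$

For large $D$ we have $u_H+1\le Db$, and so $Ne^{-u_H}\ge2K$.

Fix any sample path and apply Lemma 3.1 to each of the $H+1$ cells. After omitting at most $H+1\le\eta K/8$ arms,

$$\sum_iy_{i,-1}\le2cKu_0,\qquad \sum_iy_{i,m}\le cK(3+\delta u_m)\le cK(1+\eta)\delta u_m\quad(m\ge0).$$

Call arm $i$ *cheap* if

$$y_{i,-1}\le u_{H_0}\quad\text{and}\quad\sum_{m=0}^{H-1}y_{i,m}/u_m\le c(1+\eta)^2\delta H.$$

By Markov's inequality, at most $\eta K/8$ of the retained arms fail the first condition. At most $K/(1+\eta)\le(1-\eta/2)K$ fail the second. So at least $\eta K/4$ arms are cheap on every path.

A cheap arm has $z_i\le C_1b$ throughout $[s_H,N]$, where $C_1\ge1$ depends only on $c$. On that interval, therefore, $x_i\le C_1b/K\le1/4$.

By (6) and Lemma 5.4, each cheap arm violates (5) for some pair $(j,k)$. There are at most $(H+1)^2$ pairs. By averaging, there is a deterministic triple $(i,j,k)$ for which the event

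$$E=\{i\text{ is cheap and }z_i<\beta\text{ on }[s_k,s_j]\},\qquad\beta:=(u_k-2u_j)/c,$$

has $\mathbb P_0(E)\ge p_0:=\eta/(4(H+1)^2)$. This triple does not depend on $f$.

Since $E$ is nonempty, $\beta>0$. The number $2u_j$ is either $0$ or the grid point $u_{j+M}$. As it is smaller than $u_k$, it is at most $u_k/q$. Hence $b\le\beta\le u_H\le Db$.

Now let $F(\beta)\le e^{-Db}$, so that $F(\beta)^2\le e^{-u_k}$. On $E$,

$$I_i(s_j)\le T_i(s_k)+T_i(s_j)F(\beta)^2\le3C_1b\,Ne^{-u_k}/K=:V,$$

and $V\ge1$. Lemma 5.3 at step $s_j$ gives

$$R\ge\frac{p_0^2\,Ne^{-u_j}}{4e\sqrt V}=\frac{p_0^2}{4e\sqrt{3C_1b}}\sqrt{KN}\,e^{u_k/2-u_j}.$$

Since $u_k/2-u_j=c\beta/2$, this proves the claim. ∎

**Step 4: Comparing with a policy that knows the bias.**

**Lemma 5.6.** *There is an absolute constant $C_0$ such that, for all $f$ and all $0<\beta\le K$,*

$$\Gamma_f\le C_0\,e^{\beta/2}\sqrt{\beta+\log K}\,\big/\,F(\beta).$$

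Apply Proposition 5.5 with $c=\kappa-\varepsilon/2$ and $b=(28/\varepsilon)\log K$. Its hypotheses hold when the constant $C$ in Theorem 5.1 is large. For the resulting $\beta$, take

$$f(x)=\max\{e^{-Db},\ x-\beta/K\}.$$

Then $F(\beta)=e^{-Db}$, because $1-e^{-\beta/K}\le\beta/K$. For large $K$ we have $(\beta+2)^2\le2K$, so

$$F(\beta+2)\ge\frac2K-\frac{(\beta+2)^2}{2K^2}\ge\frac1K.$$

Lemma 5.6 at level $\beta+2$ now gives $\max\{K,\Gamma_f\}\le K^2e^{\beta/2}$ for large $K$. Finally, $D\sqrt b\le K$, $e^{\varepsilon\beta/4}\ge K^7$ and $\kappa<3$. Therefore

$$\frac{R}{\sqrt{Kn}}\ge\frac{e^{c\beta/2}}{K}\ge K^6e^{(\kappa-\varepsilon)\beta/2}\ge\max\{K,\Gamma_f\}^{\kappa-\varepsilon}.\qquad∎$$

## Discussion and limitations

When the bias grows polynomially, knowing it is worth little. When it has a critical mass, knowing it can be worth a factor of almost $\Gamma_f^{\kappa-1}$, and this is essentially the largest possible factor. A policy that attains the optimal exponent lets groups take turns being over-represented, by amounts that shrink as the horizon approaches.

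Our results concern worst-case regret. The hard instances have small means, so the learner cannot calibrate $f$ on an arm with a strong signal. We do not determine the price when all means are bounded away from zero, or for a fixed instance as $n\to\infty$.

The exponent $\kappa$ is exact in the limit of many arms, and its analogue for fixed $K$ remains open. Factors of $\Gamma_f^{\varepsilon}$ and $\sqrt{\log n}$ separate our bounds, and the constants are large. Finally, our upper bound assumes one initial member per group, whereas [FCH25] allow unknown initial counts of logarithmic size for Lipschitz $f$.

## A Analysis of the descending-sweep algorithm

We use the parameters of Section 4.

### A.1 Feasibility and accuracy

**Lemma A.1.** *On every sample path, each round starts with the active counts differing by at most one. Its sweeps finish within the round and cross all windows on which they are evaluated.*

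*Proof.* We argue by induction over rounds. The counts are balanced after the initial round-robin. A round with one active arm needs no argument.

Suppose a round starts with $k\ge2$ balanced active arms. Their counts are at least one, so each has share at most $2/(k+1)$ and level below $4K/k$. In a dense round, $4K/k<8M\le\beta_j$. An arm's level only falls until its own sweep, so every sweep starts below its windows. The leader's sweep goes high enough because $\beta_{j+2M}+1\le4\beta_j+1\le8\beta_j$.

A sweep to level $\lambda$ ends at level at most $\lambda+1$. It therefore increases $\log s$ by at most $(\lambda+1)/K$. In a dense round, these increases total at most

$$\frac{(K/M+1)(\beta_j+2)+8\beta_j+1}{K}\le\beta_j\Big(\frac1M+\frac1{M^2}\Big)+5=\delta u_j(1-M^{-2})+5.$$

In a sparse round they total at most $k(a+2)/K\le5+\beta_j/M$, which is smaller.

After the sweeps, all active levels are at most $\bar z$, where $\bar z=8\beta_j+1$ in a dense round and $\bar z=a+2$ in a sparse round. Each active count is then at most $s\bar z/K$. Equalizing these counts multiplies $s$ by at most $1+k\bar z/K\le9\beta_j$.

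By (2), sweeping and equalizing together multiply $s$ by at most $e^{\delta u_j}/2\le s_j/s_{j+1}$. Both thus finish within the round, and the remaining pulls preserve balance. ∎

**Lemma A.2.** *With probability at least $1-1/N$, every estimate used by the algorithm satisfies $|\widehat m_{i,j}(a)-\mu_i\bar F(a)|\le r_j$.*

*Proof.* The weights are determined when the sweep begins. They sum to one and satisfy $w_s\le K/s\le\omega_j\le1$. By monotonicity and telescoping,

$$0\le\bar F(a)-\sum_sw_sF(z_i(s))\le\sum_sw_s\big[F(z_i(s+1))-F(z_i(s))\big]\le\omega_j.$$

The noise $\sum_sw_s\xi_s$ is conditionally Gaussian with variance at most $\omega_j$. Its absolute value exceeds $\sqrt{8\omega_j\log N}$ with probability at most $2N^{-4}$. Take a union bound over at most $N$ starting steps and $2M+1\le N$ windows per sweep. Finally, $\omega_j+\sqrt{8\omega_j\log N}\le r_j$. ∎

Call this event $\mathcal G$. Its complement contributes at most $1$ to the regret.

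A set $G$ of positive integers is *complete* if it meets every residue class modulo $M$ and $\max G-\min G<2M$. The next lemma lets the analysis choose a different useful round for each residue class.

**Lemma A.3.** *Let $G$ be complete, let $g=\min G-1$, and put $d_j=r_j/F(\beta_j)$. On $\mathcal G$, every arm pulled at a step $s\ge s_g$ has gap at most $8\max_{j\in G}d_j$.*

*Proof.* If some $j\in G$ has $j\ge J$, then $d_j\ge1$ and there is nothing to prove. Otherwise round $g$ and all rounds in $G$ are played.

On $\mathcal G$, every elimination and every change of leader favors an arm of strictly larger mean. Here we use that $r_j\le r_{j'}$ for $j\le j'$. A best arm $i_*$ therefore stays active, and the leader's mean never decreases. If round $g$ has one active arm, that arm is $i_*$.

Suppose round $g$ is sparse. Each survivor has $\Delta_i\bar F(a)\le4r_g$. Since $a\ge\beta_{g+1}$, we get $\Delta_i\le4d_{g+1}$, and $g+1\in G$.

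Suppose round $g$ is dense. Then so were all earlier rounds. Choose $j\in G$ with $j\equiv i_*\pmod M$, so that $i_*$ was swept in round $j$. The leader at the end of that round had an estimate of at least $\widehat m_{i_*,j}(\beta_j)-2r_j$, and hence a gap of at most $4d_j$. The same bound holds for the leader $\ell$ at the start of round $g$.

Any other survivor $i$ of round $g$ was swept in a round $j'\in G$ with $j'\equiv i\pmod M$. Since $j'\in[g,g+2M]$, the arm passed the test against $\ell$ on the window at $\beta_{j'}$. Thus $\mu_\ell-\mu_i\le4d_{j'}$, and $\Delta_i\le4d_j+4d_{j'}$. ∎

### A.2 What the known-bias cost says about $f$

A policy that knows $f$ may use different levels for different arms. To compete with it, we need a constraint on $h$ at two levels at once.

**Lemma A.4.** *For each $\eta\in(0,1)$ there is $C_\eta$ such that the following holds. Suppose $K\ge C_\eta$ and*

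$$2(1+\eta)\log\Gamma_f+C_\eta\le\sigma\le\log(N/K).$$

*(a) We have $h(\sigma)\le\sigma$.*

*(b) If $1<\rho\le2$ and $\beta<\sigma\le\rho\beta$, then $h(\beta)\le\sigma$ or $h(\rho\beta)\le\frac{\rho}{\rho-1}(\sigma-\beta)$.*

*Proof.* We show that if $\lambda\in[0,1]$ and $a,a'\ge\sigma/2$ satisfy $\lambda/a+(1-\lambda)/a'=1/\sigma$, then

$$h(a)\le\lambda\sigma\quad\text{or}\quad h(a')\le\sigma.$$

Part (a) is the case $\lambda=1$ and $a=a'=\sigma$. Part (b) is the case $a=\rho\beta$, $a'=\beta$ and $\lambda\sigma=\frac\rho{\rho-1}(\sigma-\beta)$.

Suppose both inequalities fail. Put

$$\tau=\frac{\sigma}{1+\eta},\qquad t_0=\lceil Ne^{-\tau}\rceil,\qquad t_1=\lceil Ne^{-(1-\lambda)\tau}\rceil .$$

Fix any sample path. Consider the arms whose level exceeds $a$ somewhere in $[t_0,t_1]$ or exceeds $a'$ somewhere in $[t_1,N]$. By Lemma 3.1, their number is at most

$$2+K\Big(\frac{3+\lambda\tau}{a}+\frac{2+(1-\lambda)\tau}{a'}\Big)\le2+K\Big(\frac{10}\sigma+\frac1{1+\eta}\Big)\le\Big(1-\frac{3\eta}8\Big)K$$

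when $C_\eta$ is large. Put $Q=24/\eta$. At most $3K/Q=\eta K/8$ arms have share above $Q/K$ at one of the times $t_0,t_1,N$.

At least $\eta K/4$ arms remain. Each has $x_i(N)\le Q/K\le1/4$ and, since $F^2=e^{-h}$,

$$I_i(N)\le\frac QK\big(t_0+t_1e^{-\lambda\tau}+Ne^{-\tau}\big)\le\frac{5QNe^{-\tau}}K=:V.$$

Here $V\ge1$. For any policy, some fixed arm has both properties with $\mathbb P_0$-probability at least $\eta/4$. Lemma 5.3 with $s=N$ gives $\Gamma_f\ge c_\eta e^{\tau/2}$, where $c_\eta>0$ depends only on $\eta$. For large $C_\eta$, this contradicts the lower bound on $\sigma$. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

Choose $\eta<\min\{1,\varepsilon/2\}$ and $M$ such that $2(1+\eta)/\gamma\le\kappa+\varepsilon$. We work on $\mathcal G$, and $\lesssim$ hides constants that depend only on $\varepsilon$. Write

$$U=\sqrt{KN\log N},\qquad\Phi(G)=\max_{j\in G}\big(u_{j+1}+h(\beta_j)\big).$$

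At most $Ne^{-u_m}$ steps precede $s_m$. By Lemma A.3, for every complete $G$,

$$\text{regret during }[s_{\min G-1},\,s_m)\ \le\ 32\,U\,e^{\Phi(G)/2-u_m}. \tag{7}$$

The same bound holds with $s_m$ replaced by $N$ and $u_m$ by $0$.

**The early steps.** Fix $p\ge2$. For each $m\ge p-2$, apply (7) to $G=\{m+2,\dots,m+M+1\}$. Since $u_{m+M+2}=2u_m/q$, the regret during $[s_{m+1},s_m)$ is at most $32Ue^{-(1-1/q)u_m}/F(\beta_p)$. Summing over $m$,

$$\text{regret before }s_{p-2}\ \lesssim\ U/F(\beta_p). \tag{8}$$

**Proof of (4).** Let $p\ge2$ be least with $\beta_p\ge\beta$, and let $G_p=\{p,\dots,p+M-1\}$. Then

$$\Phi(G_p)\le2u_{p-1}+h(\beta)\le2\max\{u_1,\beta/\gamma\}+h(\beta).$$

By (7), the regret from $s_{p-1}$ onwards is $\lesssim Ue^{\beta/\gamma}/F(\beta)$. Since $s_{p-1}\le s_{p-2}$, adding (8) proves (4).

**Proof of (3).** Let $\sigma=2(1+\eta)\log\Gamma_f+C_\eta+\beta_{M+2}$. It suffices to show $R\lesssim Ue^{\sigma/\gamma}$. Put $\rho=q^M$. From $q+\gamma=1+M\delta\le\rho\le2$ we obtain

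$$\gamma\le1,\qquad q+\gamma\le2,\qquad\frac\rho{\rho-1}\le\frac2\gamma. \tag{9}$$

If $\sigma>\log(N/K)$, then $R\le N\le Ue^{\sigma/2}$ and we are done. Otherwise Lemma A.4 applies. Let $p$ be least with $\beta_p\ge\sigma$. Then

$$p\ge M+2,\qquad u_{p-1}<\sigma/\gamma\le u_p,\qquad h(\beta_p)\le\sigma.$$

We cover the horizon by three intervals.

*Before $s_{p-2}$.* By (8), the regret is $\lesssim Ue^{\sigma/2}$.

*From $s_{p-1}$ to $s_{p-M-1}$.* We have $\Phi(G_p)\le2\sigma/\gamma+\sigma$ and $u_{p-M-1}\ge u_p/2\ge\sigma/2$. By (7), the regret is $\lesssim Ue^{\sigma/\gamma}$.

*From $s_{p-M-1}$ onwards.* We build a complete set $G$. Each $j\in\{p-M,\dots,p-1\}$ satisfies $\beta_j<\sigma\le\beta_{j+M}=\rho\beta_j$. If $h(\beta_j)\le\sigma$, put $j$ in $G$. In this case (9) gives

$$u_{j+1}+h(\beta_j)\le q\sigma/\gamma+\sigma\le2\sigma/\gamma.$$

Otherwise put $j+M$ in $G$. In this case Lemma A.4(b) and (9) give

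$$u_{j+M+1}+h(\beta_{j+M})\le\frac{2\beta_j}\gamma+\frac2\gamma(\sigma-\beta_j)=\frac{2\sigma}\gamma.$$

The set $G$ meets every residue class and lies in $[p-M,p+M-1]$, so it is complete. Also $\Phi(G)\le2\sigma/\gamma$ and $s_{\min G-1}\le s_{p-M-1}$. By (7), the regret on this last interval is $\lesssim Ue^{\sigma/\gamma}$. ∎

**Proof of Corollary 4.2.** Keep the same $\sigma$. If $\sigma>\log(N/K)$, then $R\le Ue^{\sigma/2}$. Otherwise, (1) and the inequality $1-e^{-\sigma/K}\le\sigma(1-e^{-1/K})$ give $F(\sigma)\le\sigma^LF(1)$. Lemma A.4(a) then gives $1/F(1)\le\sigma^Le^{\sigma/2}$, and we apply (4) with $\beta=1$. In both cases $R\le C_{\varepsilon,L}\,U\,\Gamma_f^{1+2\eta}$. ∎

## B Lower bound for unknown bias: deferred proofs

### B.1 Proof of Lemma 5.3

Let $E$ be the event defining $p$. Put $\Delta=V^{-1/2}$, $I=I_i(s)$ and

$$S=\Delta\sum_{t<s}F(z_i(t))\,Y_t\,\mathbf 1\{A_t=i\}.$$

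On the history before step $s$, the likelihood ratio is $\mathcal L=d\mathbb P_0/d\mathbb P_\mu=e^{-S+\Delta^2I/2}$. Under $\mathbb P_0$, the variable $e^{-S-\Delta^2I/2}$ is the terminal value of a martingale with mean one. Since $\Delta^2I\le1$ on $E$,

$$\mathbb E_\mu[\mathcal L^2\mathbf 1_E]=\mathbb E_0[\mathcal L\mathbf 1_E]\le e.$$

By Cauchy–Schwarz, $p^2=(\mathbb E_\mu[\mathcal L\mathbf 1_E])^2\le e\,\mathbb P_\mu(E)$. On $E$, the other arms have been pulled at least $s-K-s/4\ge s/4$ times, and each of these pulls costs $\Delta$. ∎

### B.2 Proof of Lemma 5.4

Let $-1=a_0<a_1<\dots<a_p$ be the indices at which $y_m$ is strictly larger than all terms of smaller index. Put $a_{p+1}=H$. For consecutive members $a<a'$ of this list, $\max_{m<a'}y_m=y_a$. Condition (5) for the pair $(-1,a')$ therefore gives

$$y_a\ge u_{a'}.$$

For $a=-1$, this shows that $a_1\le H_0$.

Now let $a\ge0$, and write $\rho=u_{a'}/u_a$ and $W=\sum_{a\le m<a'}y_m/u_m$. The first term of $W$ is at least $\rho$. If $\rho>2q$, then $a+1<a'$. Condition (5) for the pair $(a+1,a')$ then gives a further term of at least $(u_{a'}-2qu_a)/u_{a'}$. Thus in all cases

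$$W\ge\rho+\max\{0,\,1-2q/\rho\}.$$

We claim that $W\ge(2-\delta)\log_2\rho$. For $\rho\le2$, this holds because $\rho-2\log_2\rho$ decreases on $(0,2]$ and vanishes at $2$.

For $\rho>2$, consider $\psi(\rho)=\rho+1-2/\rho-2\log_2\rho$. We have $\psi(2)=0$. Since $\kappa<3$,

$$\rho^2\psi'(\rho)=\rho^2-\kappa\rho+2>(\rho-1)(\rho-2)>0.$$

So $\psi(\rho)\ge0$, and

$$W\ge\rho+1-\frac2\rho-\frac{2\delta}\rho\ge2\log_2\rho-\delta\ge(2-\delta)\log_2\rho.$$

This proves the claim. Finally, $\log_2\rho=(a'-a)/M$. Summing over the blocks from $a_1\le H_0$ to $H$ completes the proof. ∎

### B.3 Proof of Lemma 5.6

We may assume $F(\beta)>0$. We use elimination with confidence radii in the style of [AB09, AO10], which avoids a factor of $\log n$.

**The policy.** Let $t_0=K$ and $t_{k+1}=\lceil t_ke^{\beta/K}\rceil+\lceil t_k/K\rceil$. Then

$$1+1/K\le t_{k+1}/t_k\le e^{(\beta+3)/K}.$$

Slot $k$ consists of the steps in $[t_k,t_{k+1})$, truncated at the horizon, and is spent on a single arm $i_k$. In the last $\lceil t_k/K\rceil$ steps of a full slot, that arm has level at least $\beta$. Let $\widehat\mu_k$ be the average of $Y_s/F(z_{i_k}(s))$ over those steps. Given the history before the slot, $\widehat\mu_k$ is Gaussian with mean $\mu_{i_k}$ and standard deviation at most $v(t_k)$, where

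$$v(t)=F(\beta)^{-1}\sqrt{K/t}.$$

The slot's confidence bounds are $\widehat\mu_k\pm r(t_k)$, with $r(t)=2v(t)\sqrt{\log(KN/t)}$. The function $r$ decreases on $(0,N]$.

Let $\Lambda$ be the largest lower bound obtained so far, and call the arm that produced it the *holder*. An arm is *eligible* if it has not yet had a slot, if it is the holder, or if its latest upper bound is at least $\Lambda$. The policy assigns slots cyclically and skips ineligible arms. Since $\Lambda$ never decreases, an ineligible arm stays ineligible.

**The regret.** Let $Z=\max_k\big(|\widehat\mu_k-\mu_{i_k}|-r(t_k)\big)_+$, where the maximum is over full slots. Gaussian tail bounds and $\sum_kt_k\le2KN$ give

$$\mathbb EZ\le\sum_k3v(t_k)\Big(\frac{t_k}{KN}\Big)^2\le\frac{6}{F(\beta)\sqrt{KN}}.$$

Consider the start of a slot $k\ge K$, and put $r=r(t_{k-K})$ and $\mu_*=\max_i\mu_i$. Every eligible arm had one of the previous $K$ slots. If a best arm is eligible, its latest lower bound gives $\Lambda\ge\mu_*-Z-2r$. If it is ineligible, its latest upper bound gives $\Lambda\ge\mu_*-Z$. Every eligible arm, including the holder, has mean at least $\Lambda-Z-2r$. Hence

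$$\Delta_{i_k}\le2Z+4r(t_{k-K}).$$

Put $B=e^{\beta+6}$. Since $\beta\le K$, we have $t_{k+1}/t_{k-K}\le e^{(\beta+3)(K+1)/K}\le B$. The gap at step $s$ is therefore at most $2Z+4r(s/B)$. This also holds in the first $K$ slots, where $s/B\le K$ and so $r(s/B)\ge1$. Summing over steps,

$$R\le2N\,\mathbb EZ+\frac{8\sqrt{KB}}{F(\beta)}\sum_{s\le N}\sqrt{\frac{\log(KB)+\log(N/s)}{s}}=O\Big(\frac{\sqrt{KNB\log(KB)}}{F(\beta)}\Big),$$

with an absolute constant. Dividing by $\sqrt{Kn}$ proves the lemma. ∎
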